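\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\title{An integral test for the asymptotic complexity of nonconvex optimization
methods, and why no method can beat it in dimension ten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gratton, Sim and Toint showed that the number $k(\eps)$ of iterations needed by a
descent method to reach accuracy $\eps$ on a fixed nonconvex function is
$o(\eps^{-\beta})$, where $\beta$ is the method's usual complexity exponent. We
obtain, under weaker assumptions, the stronger conclusion
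$\int_0^1k(\eps)\eps^{\beta-1}d\eps<\infty$. Our main result is that this condition
is exact for first-order criticality, for all algorithms and in fixed dimension. If
$\beta=(p+1)/p$ and a non-increasing function $K$ has a finite integral, there is a
random function of ten variables, bounded below and with Lipschitz $p$-th derivative,
on which every randomized algorithm using derivatives of any order almost surely has
$k(\eps)/K(\eps)\to\infty$. Earlier lower bounds for general algorithms either let the
function depend on $\eps$, or were set in infinite dimension and stated along a
subsequence.
\end{abstract}

\section{Introduction}

A worst-case complexity bound allows a different objective function for each accuracy
$\eps$. A user who keeps a method running on one problem is in another situation: the
function is fixed and $\eps$ tends to zero. Gratton, Sim and Toint \cite{GST} showed
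that the familiar $\calO(\eps^{-\beta})$ bounds then become $o(\eps^{-\beta})$, checked
on steepest descent that the exponent cannot be lowered, and asked whether a further
refinement is possible. Hinder and Jiang \cite{HJ} have since proved that, in an
infinite-dimensional Hilbert space, every algorithm can be forced arbitrarily close to
the $\calO(\cdot)$ rate along a subsequence. These results do not say which rates can
persist for \emph{all} small $\eps$, nor whether a better algorithm exists when the
number of variables is finite.

We answer both questions. For functions with Lipschitz $p$-th derivative in $n\geq10$
variables, and with $\beta=(p+1)/p$, a non-increasing cost $K(\eps)$ can be imposed on
all algorithms at all small gradient tolerances if and only if
\begin{equation}\label{test}
\int_0^1K(\eps)\,\eps^{\beta-1}\,d\eps<\infty .
\end{equation}
For instance, $\eps^{-\beta}/[\,|\log\eps|\,(\log|\log\eps|)^{\gamma}]$ can be imposed
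exactly when $\gamma>1$.

The necessity of \eqref{test} strengthens \cite[Th.~2.1]{GST}. It is an elementary
consequence of the classical summability of the function decreases, and is in the
spirit of the integrability criterion of Siegel and Wojtowytsch \cite{SW} for convex
gradient flows. Most of our work concerns sufficiency. There we use the idea of
recursively hidden channels, by which Zhou, Liu and Suzuki \cite{ZLS} and Ou, Paudice
and Wang \cite{OPW} obtained lower bounds in fixed dimension for $p=1$ and one
prescribed accuracy.

Section~\ref{seq-s} proves the integral bound and Section~\ref{algo-s} applies it to
known methods. The converse occupies Section~\ref{low-s}, and Section~\ref{concl-s}
compares it with existing lower bounds.

\medskip\noindent
{\bf Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the tensor
norms it induces, $|\calS|$ is the number of elements of $\calS$, and
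$\log^+z=\max[0,\log z]$. Smooth means $C^\infty$. The \emph{jet} of a smooth function
at a point is the list of its value and all its derivatives there.

\section{An integral bound for sequences}\label{seq-s}

Consider a run of a minimization method, with function values $f_k$, optimality
measures $\omega_k\geq0$ and a set $\calS$ of successful iterations. Let
\[
k(\eps)=\inf\{k\geq0\mid\omega_k\leq\eps\},\qquad
\mu_k=\min_{j\leq k}\omega_j,\qquad \calS_k=\calS\cap\{0,\ldots,k\}.
\]

\begin{theorem}\label{upper}
Let $\{f_k\}$ be non-increasing with finite limit $f_\infty$. Assume that, for some
$\beta,\kappa_a,\kappa_d>0$ and $\kappa_b,\kappa_c\geq0$,
\begin{align}
f_k-f_{k+1}&\geq\kappa_d\,\mu_{k+1}^\beta &&\text{for } k\in\calS,\label{succ}\\
k&\leq\kappa_a|\calS_k|+\kappa_b\log^+(1/\mu_k)+\kappa_c &&\text{if }\mu_k>0.
\label{growth}
\end{align}
Then
\begin{equation}\label{integral}
\int_0^1k(\eps)\,\beta\eps^{\beta-1}d\eps\;\leq\;\Gamma:=
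\frac{\kappa_a(f_0-f_\infty)}{\kappa_d}+\frac{\kappa_b}{\beta}+\kappa_a+\kappa_c+1 .
\end{equation}
\end{theorem}

\begin{proof}
For $\eps\in(0,1]$ let $m(\eps)=|\{j\in\calS\mid\mu_{j+1}>\eps\}|$. Tonelli's theorem
and \eqref{succ} give
\[
\int_0^1m(\eps)\,\beta\eps^{\beta-1}d\eps=\sum_{j\in\calS}\min[1,\mu_{j+1}]^\beta
\leq\frac{f_0-f_\infty}{\kappa_d}.
\]
If $k<k(\eps)$, then $\mu_k>\eps$, so that $|\calS_k|\leq m(\eps)+1$. Applying
\eqref{growth} to all such $k$ yields
\[
k(\eps)\leq1+\kappa_a(m(\eps)+1)+\kappa_b\log(1/\eps)+\kappa_c .
\]
We integrate this inequality, using
$\int_0^1\log(1/\eps)\beta\eps^{\beta-1}d\eps=1/\beta$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{upper}, the following hold.
\begin{itemize}
\item[(i)] $k(\eps)=o(\eps^{-\beta})$.
\item[(ii)] If $K:(0,1]\to(0,\infty)$ is non-increasing and violates \eqref{test}, then
$\liminf_{\eps\to0}k(\eps)/K(\eps)=0$.
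\item[(iii)] For every integer $J\geq1$ and every $\alpha\in(0,1)$, at least
$(1-\alpha)J$ of the accuracies $\eps=2^{-1},\ldots,2^{-J}$ satisfy
\[
k(\eps)\leq\frac{\Gamma}{\alpha(1-2^{-\beta})}\;\frac{\eps^{-\beta}}{\log_2(1/\eps)} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Since $k(\cdot)$ is non-increasing,
$k(\eps)\eps^\beta\leq\int_0^\eps k(z)\beta z^{\beta-1}dz$, which tends to zero. If the
lower limit in (ii) were positive, \eqref{integral} would imply \eqref{test}. Finally,
monotonicity also gives
\begin{equation}\label{dyadic}
(1-2^{-\beta})\sum_{j\geq0}k(2^{-j})2^{-j\beta}\leq
\int_0^1k(\eps)\,\beta\eps^{\beta-1}d\eps .
\end{equation}
Thus at most $\alpha J$ terms of the sum exceed $\Gamma/(\alpha J(1-2^{-\beta}))$, and
(iii) follows from $\log_2(1/\eps)\leq J$.
\end{proof}

The assumptions of \cite[Th.~2.1]{GST} imply ours. That theorem requires \eqref{succ}
with the larger quantity $\omega_k$ in place of $\mu_{k+1}$, and \eqref{growth} with
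$|\log\omega_k|$ in place of $\log^+(1/\mu_k)$. In its setting $\omega_{k+1}=\omega_k$
for $k\notin\calS$, and $\omega_k^\beta\leq(f_0-f_\infty)/\kappa_d$ for $k\in\calS$.
Hence $\{\omega_k\}$ is bounded, and \eqref{growth} holds once
$\kappa_b\log^+(\sup_k\omega_k)$ is added to $\kappa_c$. The bound of \cite{GST} is then
part (i). Parts (ii) and (iii) do not follow from it, as the function
$\eps^{-\beta}/\sqrt{|\log\eps|}$ shows. Note also that (iii) is not asymptotic: it
gains a logarithmic factor at most accuracies with an explicit constant.

\section{Consequences for known algorithms}\label{algo-s}

Every method satisfying the assumptions of \cite[Th.~2.1]{GST} thus obeys
\eqref{integral} with the same $\beta$. We refer to \cite[Section~3]{GST} and
\cite{CGT22} for an inventory, and only discuss the cases relevant to sharpness.

\subsection{Steepest descent and trust-region methods}

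Let $f$ be bounded below with Lipschitz gradient, and let
$\omega_k=\|\nabla f(x_k)\|$. For steepest descent with the usual stepsize rules and for
standard trust-region methods one has $\beta=2$, and therefore
$\int_0^1k(\eps)\,\eps\,d\eps<\infty$. For steepest descent this describes the possible
functions $k(\cdot)$ completely. The proof is by interpolation, as in \cite{CGT10} and
\cite[Section~4]{GST}.

\begin{theorem}\label{sd}
Let $K:(0,1]\to\{0,1,2,\ldots\}$ be non-increasing and right-continuous, with $K(1)=0$
and $\int_0^1K(\eps)\,\eps\,d\eps<\infty$. There is a convex $f:\R\to\R$, bounded below
and with $1$-Lipschitz derivative, on which steepest descent with unit stepsize and
$x_0=0$ has $k(\eps)=K(\eps)$ for all $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
Let $\omega_k=\inf\{\eps\mid K(\eps)\leq k\}$. This sequence is non-increasing, and
$\omega_k\leq\eps$ if and only if $K(\eps)\leq k$. Hence
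$\sum_k\omega_k^2=\int_0^12\eps K(\eps)d\eps<\infty$. Set $x_{k+1}=x_k+\omega_k$ and let
$f'$ interpolate the values $f'(x_k)=-\omega_k$ linearly, with $f'=-\omega_0$ to the
left of $0$ and $f'=0$ from $\lim_kx_k$ onwards if this limit is finite. The slopes of
$f'$ lie in $[0,1]$, the method generates $\{x_k\}$, and
$f(0)-\inf f\leq\sum_k\omega_k^2$.
\end{proof}

\subsection{Regularization methods}\label{ar-s}

For an integer $p\geq1$, let $\calF_{p,n}$ be the class of smooth functions
$f:\R^n\to\R$ whose $p$-th derivative is $1$-Lipschitz and for which
$f(0)-\inf f\leq1$. Starting from $x_0=0$, let $x_{k+1}=x_k+s_k$, where $s_k$ minimizes
the sum of the $p$-th order Taylor expansion of $f(x_k+s)$ and $2\|s\|^{p+1}/(p+1)!$.
Taylor's theorem gives
\[
f(x_k)-f(x_{k+1})\geq\frac{\|s_k\|^{p+1}}{(p+1)!}
\quad\text{and}\quad
\|\nabla f(x_{k+1})\|\leq\frac{3\|s_k\|^p}{p!}.
\]
Theorem~\ref{upper} therefore applies with $\omega_k=\|\nabla f(x_k)\|$,
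$\beta=(p+1)/p$, all iterations successful and $\Gamma$ bounded in terms of $p$ alone.
The adaptive method AR$p$ of \cite{BGMST}, which does not need the Lipschitz constant,
satisfies \eqref{succ} and \eqref{growth} with the same $\beta$ and $\kappa_b=0$.

\section{Can another algorithm do better?}\label{low-s}

Theorem~\ref{sd} concerns one method, and its function is easy for other methods. We now
allow all of them. An \emph{algorithm} produces points $x_0,x_1,\ldots$ in $\R^n$, where
$x_k$ is a measurable function of a random seed and of the jets of $f$ at
$x_0,\ldots,x_{k-1}$. The seed is independent of $f$, and $k(\eps)$ is defined using
$\omega_k=\|\nabla f(x_k)\|$.

\begin{theorem}\label{main}
Let $p\geq1$, $\beta=(p+1)/p$, $n\geq10$, and let $K:(0,1]\to(0,\infty)$ be
non-increasing.
\begin{itemize}
\item[(i)] If \eqref{test} fails, the method of Section~\ref{ar-s} has
$\liminf_{\eps\to0}k(\eps)/K(\eps)=0$ on every $f\in\calF_{p,n}$.
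\item[(ii)] If \eqref{test} holds, there is a random function $f\in\calF_{p,n}$ such
that, for every algorithm,
\begin{equation}\label{lower}
\lim_{\eps\to0}\frac{k(\eps)}{K(\eps)}=+\infty\quad\text{almost surely.}
\end{equation}
\end{itemize}
\end{theorem}

The law of $f$ depends neither on $\eps$ nor on the algorithm. By Fubini's theorem, given
any countable family of algorithms, there is thus a single function in $\calF_{p,10}$ on
which \eqref{lower} holds for all of them.

Part (i) is Corollary~\ref{cor}(ii). For part (ii) we may take $n=10$, since $f$ can be
chosen independent of any further variables. We write $x=(t,y)\in\R\times\R^9$. The
function will increase with $t$, except in a tube along which a valley descends to
$t=+\infty$ with a diminishing slope. The valley repeatedly widens into a terrace, which
slopes backwards and is crossed by a narrower valley of the same kind at a random
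position. This recursive layout, with random entrances and exits, follows
\cite[Section~4]{ZLS}. We need a version whose pieces have no stationary point, can be
joined at different scales, and are traversed quickly only with summable probability.
We therefore give a complete construction, which uses no result of \cite{ZLS,OPW}.

\subsection{Valleys and their deformations}

Fix a smooth $\sigma:\R\to[0,1]$ with $0\leq\sigma'\leq2$, equal to $0$ on
$(-\infty,\frac1{10}]$ and to $1$ on $[\frac9{10},\infty)$. For $w\geq1$, define the
\emph{wall} and the \emph{cone} of radius $w$ by
\[
V_w(y)=\sigma\Big(\frac{\|y\|}{w}-1\Big),\qquad
C_w(y)=-\int_{\|y\|}^\infty\sigma(z)\Big[1-\sigma\Big(\frac zw-2\Big)\Big]dz .
\]
Both are smooth and non-decreasing in $\|y\|$. The wall is $0$ for $\|y\|\leq1.1w$ and
$1$ for $\|y\|\geq2w$. The cone takes values in $[-3w,0]$, vanishes for $\|y\|\geq3w$,
and has radial derivative $1$ for $1\leq\|y\|\leq2w$. For $1\leq i\leq p+1$, uniformly in
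$w$,
\begin{equation}\label{ders}
\|\nabla^iV_w\|=\calO(w^{-i})\quad\text{and}\quad\|\nabla^iC_w\|=\calO(1).
\end{equation}

An affine function $A(t)$ is a \emph{$w$-admissible height} on an interval $I$ if
\[
0\leq A\leq w^{p+1}\quad\text{and}\quad2\leq A'\leq w^p\quad\text{on }I.
\]
The \emph{valley} of height $A$, radius $w$ and centre $c\in\R^9$ is
\[
P^A_{w,c}(t,y)=-t+C_w(y-c)+A(t)V_w(y-c).
\]
It equals $-t+A(t)$ for $\|y-c\|\geq3w$. A smooth function $F$ on $I\times\R^9$ is
\emph{regular} if $\|\nabla F\|\geq\frac12$ and $\|\nabla^{p+1}F\|\leq L$ everywhere,
where $L$ is the constant of the next lemma. It \emph{joins} $F_0$ to $F_1$ if it equals
$F_0$ for $t$ near the left end of $I$ and $F_1$ for $t$ near the right end.

\begin{lemma}\label{moves}
The following holds for a constant $L$ depending only on $p$ and $\sigma$. Let
$1\leq w\leq W$, let $A$ be $w$-admissible on $I$, and, where it appears, let $a$ be
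affine with $0\leq a\leq A$ and $2\leq a'\leq A'$ on $I$. Set
$Q_c=P^a_{w,c}+(A-a)V_W$. Then $P^A_{w,c}$ and $-t+a+(A-a)V_W$ are regular, and a regular
function joins
\begin{itemize}
\item[(a)] \emph{(shift)} $P^A_{w,c}$ to $P^A_{w,c'}$, if $I$ has length at least
$\max[w,2\|c'-c\|]$;
\item[(b)] \emph{(widening)} $P^A_{w,0}$ to $P^A_{W,0}$, if $I$ has length $24W$;
\item[(c)] \emph{(opening)} $P^A_{W,0}$ to $Q_0$, if $I$ has length $24W$;
\item[(d)] \emph{(closing)} $Q_c$ to $P^A_{w,c}$, if $I$ has length $12W$ and
$\|c\|+2w\leq W$.
\end{itemize}
These functions, given by the formulae below, are at least $-t-3W$. Those in (b)--(d)
equal $-t+A$ for $\|y\|\geq3W$.
\end{lemma}

\begin{proof}
The \emph{ramp} of an interval $[t_0,t_0+D]$ is $\lambda(t)=\sigma((t-t_0)/D)$.

For (a), let $\lambda$ be the ramp of $I$, $\gamma=(1-\lambda)c+\lambda c'$ and
$F(t,y)=P^A_{w,\gamma(t)}(t,y)$. Then $\|\gamma'\|\leq1$. Put $r=\|y-\gamma(t)\|$. The
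derivative of $F$ along $(1,\gamma')$ is $-1$ if $r\leq w$, and is $A'-1\geq1$ if
$r\geq2w$. In between, the radial derivative is at least $1$. Thus
$\|\nabla F\|\geq1/\sqrt2$. The same argument applies to $P^A_{w,c}$ itself.

For (b) and (c), split $I$ into halves and let $\lambda$ be the ramp of the current half.
For (b), use successively
\begin{align}
F&=-t+(1-\lambda)C_w+\lambda C_W+AV_w,\label{b1}\\
F&=-t+C_W+(1-\lambda)AV_w+\lambda AV_W,\label{b2}
\end{align}
and for (c),
\begin{align}
F&=-t+C_W+\lambda aV_w+(A-\lambda a)V_W,\label{c1}\\
F&=-t+(1-\lambda)C_W+\lambda C_w+aV_w+(A-a)V_W.\label{c2}
\end{align}
All terms are non-decreasing in $r=\|y\|$. In \eqref{b2} and \eqref{c1}, we have
$\partial_tF=-1$ for $r\leq w$ and $\partial_tF\geq1$ for $r\geq2W$, while $C_W$ makes
the radial derivative at least $1$ in between. In \eqref{b1} and \eqref{c2}, we have
$|\lambda'(C_W-C_w)|\leq\frac12$. Hence $\partial_tF\leq-\frac12$ for $r\leq w$ and
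$\partial_tF\geq\frac12$ for $r\geq2w$, and the radial derivative is again at least $1$
in between.

For (d), let $\lambda$ be the ramp of $I$ and
\begin{equation}\label{d1}
F=P^a_{w,c}+(A-a)\big[(1-\lambda)V_W(y)+\lambda V_w(y-c)\big].
\end{equation}
Put $r=\|y-c\|$. If $r\leq2w$, then $V_W$ vanishes near $y$. So $\partial_tF=-1$ for
$r\leq w$, and the radial derivative about $c$ is at least $1$ for $w\leq r\leq2w$. If
$r\geq2w$, both $A-a$ and the bracket are non-negative and non-decreasing in $t$, so
$\partial_tF\geq a'-1\geq1$. Similarly, $-t+a+(A-a)V_W$ has $t$-derivative at least $1$.

It remains to bound $\nabla^{p+1}F$. In (a), $\|\gamma^{(i)}\|=\calO(w^{1-i})$ for
$i\geq1$, so \eqref{ders} remains valid for $V_w(y-\gamma(t))$ and $C_w(y-\gamma(t))$ as
functions of $(t,y)$. In all cases, the terms containing a wall are sums of products of
$A$ or $a$ with a function whose $i$-th derivative is $\calO(w^{-i})$ for $i\geq0$. By
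Leibniz's rule they contribute $\calO(Aw^{-p-1}+A'w^{-p})=\calO(1)$. In the terms
containing a cone, the only large factor is the undifferentiated cone. It is $\calO(W)$
and only occurs multiplied by $\lambda^{(p+1)}=\calO(1/W)$. The last two assertions of
the lemma can be read from the formulae.
\end{proof}

\subsection{Channels and chains}

Let $1\leq w\leq W$ and let $A$ be $w$-admissible on $[0,\ell]$. A \emph{channel of type
$(W,w,\ell)$ and height $A$} is a regular function $F$ on $[0,\ell]\times\R^9$ which
joins $P^A_{W,0}$ to $P^A_{w,e}$ for some \emph{exit} $e$ with $\|e\|\leq W$, and
satisfies
\[
F\geq-t-3W\ \text{ everywhere},\qquad F=-t+A\ \text{ for }\|y\|\geq3W.
\]

We measure the difficulty of a random channel by a game. At move $k=1,2,\ldots$, a player
names a \emph{query} in $[0,\ell]\times\R^9$ and a \emph{guess} $g_k\in\R^9$, and then
receives the jet of $F$ at the query. A \emph{strategy} specifies each move as a
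measurable function of the previous answers. Let
\[
T=\inf\{k\geq1\mid\|g_k-e\|\leq6w\}.
\]
The random channel is \emph{$(N,\delta)$-hard} if $\Prob(T\leq N)\leq\delta$ for every
strategy. The type $(W,w,\ell)$ is $(N,\delta)$-hard if such a random channel exists for
every $w$-admissible height.

We shall twice place channels one after the other, and the next definition covers both
uses. Let $\xi_1,\xi_2,\ldots$ be a finite or infinite sequence of random channels, where
$\xi_i$ has type $(W_i,w_i,\ell_i)$ and exit $e_i$, and is $(N_i,\delta_i)$-hard. Let
$c_1=0$ and, for each channel $\xi_i$, let $c_{i+1}$ be uniform in the ball of radius
$R_{i+1}$ about the origin of $\R^9$. All these objects are independent. The following
data are deterministic:
\begin{itemize}
\item scales $h_i>0$ and times $t_i<t_i'=t_i+h_i\ell_i<t_{i+1}$;
\item radii $\rho_i$ with $3h_iw_i\leq\min[\rho_i,\rho_{i+1}]$;
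\item continuous functions $\lambda_i:(t_i',t_{i+1}']\to[0,1]$, equal to $1$ for
$t\geq t_{i+1}$;
\item a smooth \emph{background} $B(t,y)$.
\end{itemize}
If there are only $\nu$ channels, $t'_{\nu+1}$ is the right end of the time domain. For
$t\in(t_i',t_{i+1}']$ put
$\gamma_i(t)=(1-\lambda_i(t))(c_i+h_ie_i)+\lambda_i(t)c_{i+1}$, and define, for $t$ in
this range,
\begin{align*}
G_i&=\{(t,y)\mid\lambda_i(t)<\tfrac12,\ \|y-\gamma_i(t)\|\leq3h_iw_i\},\\
Y_i&=\{(t,y)\mid\lambda_i(t)\geq\tfrac12,\ \|y-\gamma_i(t)\|\leq\rho_{i+1}\}.
\end{align*}
Finally, let $Z_i=\bigcup_{j\geq i}(G_j\cup Y_j)$. Thus $Z_i$ is the tube beyond channel
$i$, and $G_i$ is its initial part. A random smooth function $F$ is a \emph{chain} if
\begin{itemize}
\item[(C1)] for $t\leq t_i$, $F$ is determined by $\xi_1,\ldots,\xi_{i-1}$ and
$c_1,\ldots,c_i$;
\item[(C2)] for $t_i\leq t\leq t_i'$, $F$ is a deterministic multiple of
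$\xi_i((t-t_i)/h_i,(y-c_i)/h_i)$ plus a deterministic function;
\item[(C3)] for $t>t_1'$, $F$ and $B$ have the same jet at every point outside $Z_1$.
\end{itemize}
Let $O_i$ be the oracle returning the jet of $F$ if $t\leq t_i'$, and that of $B$
otherwise. It depends only on $\xi_1,\ldots,\xi_i$ and $c_1,\ldots,c_i$. Given a strategy
querying $F$, let $\tau_i$ be the number of the first move whose query lies in $Z_i$, and
let $\tau_0=0$. The $\tau_i$ are non-decreasing and, by (C3),
\begin{equation}\label{couple}
\text{the first $\tau_i$ moves are the same against $F$ and against $O_i$.}
\end{equation}

\begin{lemma}\label{chain}
Let $\pi_i=\sup\{(2\rho_j/R_j)^9\mid j\geq\max[i,2]\}$. For every strategy querying a
chain, there are random variables $T_i\in[1,\infty]$ such that, for all $i$ and $M>0$,
\begin{gather}
\Prob(T_i\leq N_i\mid T_1,\ldots,T_{i-1})\leq\delta_i,\label{ch1}\\
\Prob(\tau_i\leq M\text{ and }\tau_i-\tau_{i-1}<T_i)\leq2M\pi_i.\label{ch2}
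\end{gather}
\end{lemma}

\begin{proof}
We first show that $Z_i$ is usually entered through $G_i$. Condition on
$\xi_1,\ldots,\xi_i$ and $c_1,\ldots,c_i$. This fixes all queries made against $O_i$. The
time coordinate of such a query allows it to belong to at most one of the sets $Y_j$
($j\geq i$) and $G_j$ ($j>i$). Given all other variables, membership of $Y_j$ confines
$c_{j+1}$ to a ball of radius $2\rho_{j+1}$, and membership of $G_j$ confines $c_j$ to a
ball of radius $2\rho_j$. The query thus lies in $Z_i\setminus G_i$ with probability at
most $\pi_{i+1}$. By \eqref{couple}, the event
\[
J_i=\{\tau_i\leq M\text{ and query number }\tau_i\text{ is not in }G_i\}
\]
has probability at most $M\pi_{i+1}$. We set $J_0=\emptyset$.

Let $\tau_i^*$ be the number of the first query in $G_i$ in the run against $O_i$, and let
$\tau_0^*=0$. It depends only on $\xi_1,\ldots,\xi_i$ and $c_1,\ldots,c_{i+1}$, and it
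equals $\tau_i$ on $\{\tau_i\leq M\}\setminus J_i$.

To define $T_i$, condition on $\xi_1,\ldots,\xi_{i-1}$ and $c_1,\ldots,c_{i+1}$, which
fixes $\tau^*_{i-1}$. If it is infinite, set $T_i=\infty$. Otherwise consider the
\emph{hybrid run}, in which the queries with number less than $\tau^*_{i-1}$ are answered
by $O_{i-1}$ and all others by $O_i$. Its first $\tau^*_{i-1}$ answers do not involve
$\xi_i$; for the last of them this follows from (C1), because
$G_{i-1}\subset\{t<t_i\}$. The rest of the hybrid run defines a strategy for the game of
$\xi_i$. Its $k$-th move is obtained from hybrid query number $\tau^*_{i-1}+k$, say
$(t,y)$, as follows.
\begin{itemize}
\item If $t_i\leq t\leq t_i'$, it queries $((t-t_i)/h_i,(y-c_i)/h_i)$, and the answer of
$O_i$ is recovered from (C2). For other $t$, the answer of $O_i$ is already known.
\item If $t\in(t_i',t_{i+1}']$ and $\lambda_i(t)<\frac12$, it guesses the solution $g$ of
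\[
y=(1-\lambda_i(t))(c_i+h_ig)+\lambda_i(t)c_{i+1}.
\]
\end{itemize}
Queries and guesses not specified by these rules are zero. Let $T_i$ be the duration of
this game. The variables on which we conditioned are independent of $\xi_i$ and determine
$T_1,\ldots,T_{i-1}$, so the hardness of $\xi_i$ gives \eqref{ch1}.

Suppose finally that $\tau_i\leq M$ and that neither $J_{i-1}$ nor $J_i$ occurs. Then
$\tau^*_{i-1}=\tau_{i-1}<\tau_i$, and by (C3) the hybrid and true runs have the same first
$\tau_i$ queries. The last of them lies in $G_i$, so the associated guess satisfies
$(1-\lambda_i(t))\|g-e_i\|\leq3w_i$, and hence $\|g-e_i\|\leq6w_i$. Thus
$T_i\leq\tau_i-\tau_{i-1}$. Since $\Prob(J_{i-1}\cup J_i)\leq2M\pi_i$, we obtain
\eqref{ch2}.
\end{proof}

\subsection{Channels whose cost is proportional to their length}

\begin{lemma}\label{step}
Let $(w,v,\ell')$ be an $(N,\delta)$-hard type with $v\geq2$ and $N>0$. Let $\nu\geq1$ be
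an integer, and assume that
\begin{equation}\label{fit}
W\geq8w\quad\text{and}\quad36W+\nu(\ell'+7W)\leq\ell\leq\tfrac12v^2.
\end{equation}
Put $\pi=(12w/W)^9$. Then the type $(W,w,\ell)$ is $(N,\delta+3\nu N\pi)$-hard. If
$\delta<\frac12$, it is also
\[
\big((1-2\delta)\nu N,\ \exp(-2\nu\delta^2)+3\nu^2N\pi\big)\text{-hard}.
\]
\end{lemma}

\begin{proof}
Let $A$ be $w$-admissible on $[0,\ell]$ and let $a(t)=2t$. Then $a\leq A$ and $a'\leq A'$,
and $a$ is $v$-admissible by \eqref{fit}. Let $c_1=0$ and draw $c_2,\ldots,c_{\nu+1}$
independently and uniformly from the ball of radius $W/2$.

The function $F$ begins with an opening, which ends with $Q_0$ at $t_1=24W$. For
$t_1\leq t\leq t_{\nu+1}$, where $t_{i+1}=t_i+\ell'+4W+24w$, we set $F=H+(A-a)V_W$. On
$[t_i,t_{i+1}]$, the function $H$ consists of three consecutive pieces:
\begin{itemize}
\item $-t_i+\xi_i(t-t_i,y-c_i)$, where $\xi_i$ is an independent $(N,\delta)$-hard channel
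of type $(w,v,\ell')$ and height $a(t_i+\cdot)$; this joins $P^a_{w,c_i}$ to
$P^a_{v,c_i+e_i}$;
\item a shift of duration $4W$ to $P^a_{v,c_{i+1}}$, which is allowed since
$\|c_i+e_i-c_{i+1}\|\leq2W$;
\item a widening about $c_{i+1}$, of duration $24w$, to $P^a_{w,c_{i+1}}$.
\end{itemize}
Near $t_{\nu+1}$ we have $F=Q_e$ with $e=c_{\nu+1}$. We append a closing, and keep
$F=P^A_{w,e}$ until $t=\ell$. There is enough time by \eqref{fit}.

We have $H=-t+a$ for $\|y\|\geq W/2+4w$, and hence for $\|y\|\geq W$, whereas $V_W=0$ for
$\|y\|\leq1.1W$. Between $t_1$ and $t_{\nu+1}$, the function $F$ therefore coincides
locally either with $H$ or with $-t+a+(A-a)V_W$. So $F$ is regular, \emph{with the same
constant $L$}. The other properties of a channel follow from those of the pieces.

Moreover, $F$ is a chain with $h_i=1$, $\rho_i=3w$, $R_i=W/2$ and $\lambda_i$ the ramp of
the $i$-th shift. By \eqref{d1}, its background is
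$B=-t+a+(A-a)[(1-\lambda)V_W+\lambda]$, where $\lambda$ is the ramp of the closing. All
the $\pi_i$ equal $\pi$.

Fix a strategy and $M>0$. The guesses made against $O_\nu$ are independent of $e$, so each
is within $6w$ of $e$ with probability at most $\pi$. By \eqref{couple},
$\Prob(T\leq M<\tau_\nu)\leq M\pi$. Writing $\tau_\nu=\sum_i(\tau_i-\tau_{i-1})$ on the
event $\{\tau_\nu\leq M\}$ and using \eqref{ch2}, we deduce that
\[
\Prob(T\leq M)\leq(1+2\nu)M\pi+\Prob(T_1+\cdots+T_\nu\leq M).
\]
For $M=N$, the last probability is at most $\delta$, which proves the first claim. By
\eqref{ch1} and the Azuma--Hoeffding inequality, fewer than $2\delta\nu$ indices have
$T_i\leq N$, except with probability at most $\exp(-2\nu\delta^2)$. In that case
$\sum_iT_i>(1-2\delta)\nu N$, and taking $M=(1-2\delta)\nu N$ proves the second claim.
\end{proof}

\begin{lemma}\label{hard}
There are constants $\theta,\kappa>0$ such that, for all large $u$, the type
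$(u^{23/20},\,u,\,2u^{13/10})$ is $(\theta u^{13/10},\,\kappa u^{-1/20})$-hard.
\end{lemma}

\begin{proof}
Let $s=\frac{13}{16}$, $q=\frac{13}{10}$ and $\eta=\frac1{20}$. We first show that, for
some $\theta\in(0,1]$ and all large $W$,
\begin{equation}\label{rec}
(W,W^s,W^q)\text{ is }(\theta W^q,W^{-\eta})\text{-hard}.
\end{equation}
Put $w=W^s$, $v=w^s$ and $\nu=\lfloor(W^q-36W)/(w^q+7W)\rfloor$. Because
$q<2s^2=\frac{169}{128}$, conditions \eqref{fit} hold with $\ell'=w^q$ and $\ell=W^q$ when
$W$ is large. Because $qs=1+\frac9{160}$ and $q(1-s)=\frac{39}{160}$, we also have, for
large $W$,
\[
(1-W^{-\eta})W^q\leq\nu w^q\leq W^q,\qquad\tfrac12W^{39/160}\leq\nu\leq W^{39/160}.
\]
Suppose that $(w,v,w^q)$ is $(\theta'w^q,w^{-\eta})$-hard for some $\theta'\in(0,1]$.
Since $\pi=12^9W^{-270/160}$, the failure probability in the second claim of
Lemma~\ref{step} is at most
\[
\exp\big(-W^{39/160-2\eta}\big)+3\cdot12^9\,W^{(39+208-270)/160},
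\]
which is below $W^{-\eta}$ for large $W$. Hence there is a $W_0$, independent of
$\theta'$, such that for $w\geq W_0$ our supposition implies that
\begin{equation}\label{ind}
(W,w,W^q)\text{ is }\big((1-3w^{-\eta})\theta'W^q,\ W^{-\eta}\big)\text{-hard}.
\end{equation}
Enlarge $W_0$ so that $3W_0^{-\eta}\leq\frac12$, and so that $W\geq2W^s$ and $W^q\geq36W$
for $W\geq W_0$.

For $W_0\leq W<W_0^{1/s}$, an opening and a closing (with $a=2t$ and $c=0$), followed by a
valley, form a channel of type $(W,W^s,W^q)$. As $T\geq1$, it is $(\theta_0W^q,0)$-hard
for $\theta_0=\frac12W_0^{-q/s}$. Every larger $W$ is reached from this range by iterating
$w\mapsto w^{1/s}$. Thus \eqref{ind} proves \eqref{rec} for all $W\geq W_0$, with
\[
\theta=\theta_0\prod_{i\geq0}\big(1-3W_0^{-\eta/s^i}\big)>0 .
\]

Now apply the first claim of Lemma~\ref{step} to the type $(u,u^s,u^q)$, with $\nu=1$,
$W=u^{23/20}$ and $\ell=2u^q$. Conditions \eqref{fit} hold for large $u$ since
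$\frac{23}{20}<q<2s$. The failure probability is at most
$u^{-\eta}+3\cdot12^9u^{26/20-27/20}$, as required.
\end{proof}

The last step of this proof widens the exit. This is needed below, where the walls are
much higher than the channels are long.

\subsection{One function for all accuracies}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
\emph{Step 1: the scales.} Let $\eps_j=2^{-j}$ and $\alpha_j=K(\eps_j)\eps_j^\beta$ for
$j\geq0$. As in \eqref{dyadic}, condition \eqref{test} gives $\sum_j\alpha_j<\infty$. The
sequence $\alpha_j'=\alpha_j(\sum_{i\geq j}\alpha_i)^{-1/2}$ is still summable, and
$\alpha_j'/\alpha_j\to\infty$. Therefore $d_j=\sum_{i\geq0}2^{-|i-j|/10}\alpha_i'$
satisfies
\begin{equation}\label{dj}
\sum_jd_j<\infty,\qquad\frac{d_j}{\alpha_j}\to\infty,\qquad
2^{-1/10}\leq\frac{d_{j+1}}{d_j}\leq2^{1/10}.
\end{equation}
Stage $j$ will have slope $\eps_j$ and a total decrease of order $d_j$. Define
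\[
h_j=\eps_j^{1/p},\quad\ell_j=d_j\eps_j^{-\beta},\quad u_j=(\ell_j/2)^{10/13},\quad
r_j=h_ju_j^{23/20},\quad\Lambda_j=h_j\ell_j=d_j/\eps_j .
\]
By \eqref{dj},
\[
2^{\beta-1/10}\leq\ell_{j+1}/\ell_j\leq2^{\beta+1/10}\quad\text{and}\quad
2^{9/10}\leq\Lambda_{j+1}/\Lambda_j\leq2^{11/10}.
\]
So $u_j$ increases geometrically, and so does $r_j$ because
$\frac{23}{26}(\beta-\frac1{10})>\frac1p$. Also
$r_j/\Lambda_j=\frac12u_j^{-3/20}\to0$. Next, $1/\eps_j=\calO(\ell_j^{1/(\beta-1/10)})$.
Hence $\ell_j/\eps_j$ is $\calO(\ell_j^{29/19})$ if $p=1$, and is $\calO(\ell_j^{19/9})$
if $p\geq2$. As $\frac{29}{19}<\frac{20}{13}$ and $\frac{19}9<\frac{30}{13}$, it is
$o(u_j^{p+1})$ in both cases. We may thus fix $j_0$ such that, for all $j\geq j_0$,
Lemma~\ref{hard} applies to $u_j$ and
\begin{equation}\label{j0}
2\leq r_j\leq r_{j+1}\leq\Lambda_j/24,\qquad22\,\ell_j/\eps_j\leq u_j^{p+1}.
\end{equation}
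Set $t_{j_0}=\Lambda_{j_0}$ and $t_{j+1}=t_j+4\Lambda_j$. Then $\Lambda_j\leq t_j$ and
$t_{j+1}\leq11\Lambda_j$.

\medskip\noindent
\emph{Step 2: the stages.} Divide $[t_j,t_{j+1}]$ into four equal quarters and let
$\chi_j$ be the ramp of the last one. Define a smooth decreasing \emph{floor} $b$ by
$b(t)=-\eps_{j_0}t$ for $t\leq t_{j_0}$ and $b'=-\eps_j(1-\frac12\chi_j)$ on
$[t_j,t_{j+1}]$. Let
\[
\Pi_j[\rho,c](t,y)=b(t)+\eps_jh_j\,C_{\rho/h_j}\Big(\frac{y-c}{h_j}\Big)
+(t-b(t))\,V_\rho(y-c).
\]
This function equals $t$ for $\|y-c\|\geq3\rho$. On the first three quarters we define a
function $\tilde f$ of the form
\begin{equation}\label{scale}
\tilde f(t,y)=b(t_j)+\eps_jh_j\,F\Big(\frac{t-t_j}{h_j},\frac y{h_j}\Big).
\end{equation}
This scaling multiplies gradients by $\eps_j$ and preserves derivatives of order $p+1$.
Under it, $\Pi_j[\rho,c]$ corresponds to the valley of radius $\rho/h_j$, centre $c/h_j$
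and height $A_j=(t-b(t))/(\eps_jh_j)$. As a function of the scaled time in $[0,3\ell_j]$,
this height is affine with slope $1+1/\eps_j$, and it lies in $[0,22\ell_j/\eps_j]$
because $0\leq t-b(t)\leq2t$. It is $u_j$-admissible by \eqref{j0} and $\ell_j\geq u_j$.

Let $c_{j_0}=0$ and let $c_{j+1}$ be uniform in the ball of radius $\Lambda_j/8$. Let
$\xi_j$ be the channel of height $A_j$ given by Lemma~\ref{hard} for $u=u_j$. All these
objects are chosen independently. The quarters are filled as follows.
\begin{enumerate}
\item The channel $\xi_j$, centred at $c_j/h_j$ and scaled by \eqref{scale}, joins
$\Pi_j[r_j,c_j]$ to $\Pi_j[h_ju_j,c_j+h_je_j]$.
\item A scaled shift leads to $\Pi_j[h_ju_j,c_{j+1}]$. It is allowed because
$\|c_j+h_je_j-c_{j+1}\|\leq\Lambda_j/4+r_j\leq\Lambda_j/2$.
\item A scaled widening, of duration $24r_{j+1}\leq\Lambda_j$, leads to
$\Pi_j[r_{j+1},c_{j+1}]$, which is kept until the end of the quarter.
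\item On the last quarter,
$\tilde f=(1-\chi_j)\,\Pi_j[r_{j+1},c_{j+1}]+\chi_j\,\Pi_{j+1}[r_{j+1},c_{j+1}]$.
\end{enumerate}
Consecutive pieces agree near their common boundary, so $\tilde f$ is smooth. On the first
three quarters, $\|\nabla\tilde f\|\geq\eps_j/2$ and $\|\nabla^{p+1}\tilde f\|\leq L$.

On the last quarter, the two functions being combined differ only in their cones, and thus
by at most $3\eps_jr_{j+1}$. The contribution of $\chi_j'$ to $\partial_t\tilde f$ is at
most $6\eps_jr_{j+1}/\Lambda_j\leq\eps_j/4$ in absolute value. With $r=\|y-c_{j+1}\|$, it
follows that $\partial_t\tilde f\leq-\eps_j/4$ for $r\leq r_{j+1}$ and
$\partial_t\tilde f\geq\frac34$ for $r\geq2r_{j+1}$. In between, the radial derivative is
at least $\eps_j/2$. In the variables of \eqref{scale}, the height still lies in
$[0,u_j^{p+1}]$ with slope in $[0,u_j^p]$, the derivatives of order $i\geq2$ of the height
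and floor are $\calO(\ell_j^{1-i})$, and the second cone is rescaled by factors in
$[\frac14,1]$. The Leibniz estimate in the proof of Lemma~\ref{moves} therefore bounds
$\nabla^{p+1}\tilde f$ independently of $j$.

Using also \eqref{j0}, we conclude that, for $t_j\leq t\leq t_{j+1}$,
\begin{equation}\label{stage}
\|\nabla\tilde f\|\geq\eps_j/4,\qquad\tilde f\geq b(t)-d_j,\qquad
\tilde f=t\ \text{ if }\ \|y\|\geq\Lambda_j/2 .
\end{equation}

\medskip\noindent
\emph{Step 3: completing the function.} For $t\leq t_{j_0}$, let $\tilde f$ be
$\Pi_{j_0}[r_{j_0},0]$ with the coefficient $t-b(t)$ replaced by $\sigma(t)(t-b(t))\geq0$.
This creates stationary points far from the axis, which we remove by setting
\[
f=\tilde f+E,\qquad E(t,y)=\Psi(\|y\|-\phi(t)),
\]
where $\Psi(z)=\int_{-\infty}^z\sigma$ and $\phi(t)=r_{j_0}+\Psi(t-1)$. We have
$0\leq\phi'\leq1$ and $\phi(t)\geq\max[r_{j_0},t]$. The function $E$ is smooth,
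non-negative and non-decreasing in $\|y\|$, and it vanishes for $\|y\|\leq\phi(t)$. Its
derivative of order $p+1$ is bounded, and its derivative along
$\zeta=(1,\phi'(t)y/\|y\|)$ is zero. In particular, $B=t+E$ satisfies
$\|\nabla B\|\geq1/\sqrt2$.

For $t\geq t_{j_0}$, \eqref{stage} and $t_j\geq\Lambda_j$ show that $f$ coincides locally
with $\tilde f$ or with $B$. For $t\leq t_{j_0}$ there are three cases.
\begin{itemize}
\item If $\|y\|\leq r_{j_0}$, then $\partial_tf=-\eps_{j_0}$.
\item If $r_{j_0}\leq\|y\|\leq2r_{j_0}$, the radial derivative is at least $\eps_{j_0}$.
\item If $\|y\|\geq2r_{j_0}$, the radial derivative is at least $1$ when $t\leq1$, and the
derivative along $\zeta$ is at least $1$ when $t\geq1$.
\end{itemize}
Hence, for all $j\geq j_0$,
\begin{equation}\label{grad}
\|\nabla f(t,y)\|\geq\eps_j/4\quad\text{whenever }t\leq t_{j+1}.
\end{equation}
Since $\eps_j\Lambda_j=d_j$, we have $b\geq-5\sum_jd_j$, and thus
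$f\geq-6\sum_jd_j>-\infty$. This is where \eqref{test} is needed. Also $f(0)\leq0$, and
$\|\nabla^{p+1}f\|$ has a deterministic bound. There is therefore a deterministic integer
$i_0\geq0$ such that $2^{-i_0}f\in\calF_{p,10}$. This is our random function.

\medskip\noindent
\emph{Step 4: counting evaluations.} The function $f$ is a chain, indexed from $j_0$, with
background $B$, scales $h_j$, radii $\rho_j=3r_j$ and $R_j=\Lambda_{j-1}/8$, and with
$\lambda_j$ the ramp of the second quarter of stage $j$. Its parameters satisfy
\[
N_j=\theta u_j^{13/10}=\tfrac12\theta\ell_j,\qquad\delta_j=\kappa u_j^{-1/20},\qquad
\pi_j=\calO\Big(\sup_{i\geq j}\,(r_i/\Lambda_i)^9\Big)=\calO\big(u_j^{-27/20}\big).
\]
Once its seed is fixed, an algorithm applied to $2^{-i_0}f$ is a strategy querying $f$.
Lemma~\ref{chain} with $M=N_j$ gives
\begin{equation}\label{prob}
\Prob(\tau_j\leq N_j)\leq\delta_j+2N_j\pi_j=\calO\big(u_j^{-1/20}\big),
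\end{equation}
uniformly in the algorithm and the seed. These bounds are summable. By the Borel--Cantelli
lemma, almost surely $\tau_j>N_j$ for all large $j$.

A query made before move $\tau_j$ either has $t\leq t_j'<t_{j+1}$, or is a point where $f$
has the jet of $B$. By \eqref{grad}, $\|\nabla f\|\geq\eps_j/4$ in both cases. Given a
small $\eps$, choose $j$ such that $\eps_{j+i_0+3}\leq\eps<\eps_{j+i_0+2}$. The gradient
norm of $2^{-i_0}f$ then exceeds $\eps$ at the first $\tau_j-1$ queries, so
$k(\eps)\geq\tau_j-1$. Almost surely, for all small $\eps$,
\[
\frac{k(\eps)}{K(\eps)}\geq\frac{N_j-1}{K(\eps_{j+i_0+3})}
=\frac{\frac12\theta\ell_j-1}{\ell_{j+i_0+3}}\cdot
\frac{d_{j+i_0+3}}{\alpha_{j+i_0+3}} .
\]
For large $j$ the first factor is bounded away from zero, and the second tends to infinity
by \eqref{dj}. This proves \eqref{lower}.
\end{proof}

Because \eqref{prob} is uniform in the algorithm, knowing the accuracy in advance does not
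help. If a different algorithm is run for each $\eps$ on our random function, the ratio
$k(\eps)/K(\eps)$ still tends to infinity in probability.

The theorem also shows that the exceptional accuracies in Corollary~\ref{cor}(iii) cannot
be avoided.

\begin{corollary}\label{sub}
Let $p\geq1$, $\beta=(p+1)/p$, and let $\varphi(\eps)>0$ tend to zero with $\eps$. There
is a random $f\in\calF_{p,10}$ on which every algorithm almost surely has
$\limsup_{\eps\to0}k(\eps)\eps^\beta/\varphi(\eps)=+\infty$.
\end{corollary}

\begin{proof}
Choose $z_i\downarrow0$ in $(0,1]$ with $\varphi(z_i)\leq2^{-i}$. The function
$K(\eps)=1+\sum_{i:\,z_i\geq\eps}2^{-i}z_i^{-\beta}$ is non-increasing and satisfies
\eqref{test}, and $K(z_i)\geq\varphi(z_i)z_i^{-\beta}$. Apply Theorem~\ref{main}(ii).
\end{proof}

\section{Conclusion}\label{concl-s}

We have replaced the $o(\eps^{-\beta})$ bound of \cite{GST} by an integral bound. For
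first-order criticality in ten or more variables, the resulting test decides exactly which
monotone costs a fixed problem can impose at all small accuracies. In this sense steepest
descent (for $p=1$) and regularization methods (for every $p$) are asymptotically optimal
among all algorithms.

The lower bounds of \cite{CDHS} use a function and a dimension which both depend on
$\eps$. Those of \cite{ZLS} ($n\geq7$) and \cite{OPW} ($n\geq6$, up to logarithmic
factors) fix the dimension for $p=1$, but their function still depends on $\eps$. Hinder
and Jiang \cite[Cor.~3]{HJ} obtain a single random function by giving each accuracy in a
sequence its own block of coordinates, which requires infinitely many variables.
Corollary~\ref{sub} is the ten-dimensional counterpart of their statement, and
Theorem~\ref{main} also controls the accuracies between the terms of the sequence.

Some restriction on the dimension is necessary. For $p=1$ and $n\leq5$, the randomized
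methods of \cite[Th.~4]{OPW} reach accuracy $\eps$ with probability $2/3$ at an expected
cost of $\calO(\eps^{-1.9})$. Running them until success for $\eps=2^{-1},2^{-2},\ldots$
gives $k(\eps)=\calO(\eps^{-1.95})$ almost surely, by Markov's inequality and the
Borel--Cantelli lemma. For $p=1$, we do not know whether Theorem~\ref{main}(ii) holds when
$6\leq n\leq9$. Nor have we proved a converse for second-order criticality measures, to
which Theorem~\ref{upper} also applies.

{\footnotesize
\begin{thebibliography}{9}

\bibitem{BGMST}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos and Ph.~L. Toint.
Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order
regularized models. \emph{Mathematical Programming}, 163:359--368, 2017.

\bibitem{CDHS}
Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

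\bibitem{CGT10}
C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint.
On the complexity of steepest descent, Newton's and regularized Newton's methods for
nonconvex unconstrained optimization problems.
\emph{SIAM Journal on Optimization}, 20(6):2833--2852, 2010.

\bibitem{CGT22}
C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint.
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}.
SIAM, Philadelphia, 2022.

\bibitem{GST}
S.~Gratton, C.-K. Sim and Ph.~L. Toint.
Refining asymptotic complexity bounds for nonconvex optimization methods, including why
steepest descent is $o(\eps^{-2})$ rather than $\calO(\eps^{-2})$.
arXiv:2408.09124, 2024.

\bibitem{HJ}
O.~Hinder and Y.~Jiang.
Asymptotic lower bounds for continuous optimization.
arXiv:2609.34303, 2026.

\bibitem{OPW}
W.~Ou, A.~Paudice and X.~Wang.
Finding stationary points in fixed dimension: the optimality of gradient descent and the
power of randomization. arXiv:2612.42959.

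\bibitem{SW}
J.~W. Siegel and S.~Wojtowytsch.
A qualitative difference between gradient flows of convex functions in finite- and
infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.

\bibitem{ZLS}
H.~Zhou, C.~Liu and T.~Suzuki.
Gradient descent is optimal for nonconvex optimization when $d\geq7$.
arXiv:2612.39689, 2026.

\end{thebibliography}
}

\end{document}
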